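\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\def\R{{\mathbb R}}

\title{An optimal eigenvalue-free momentum method for cubic regularization subproblems and for functions that are convex on a hidden paraboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic regularization subproblem (CRS) becomes convex when it is lifted to a paraboloid, but forming the lifted problem and rounding its solution require an extreme eigenpair of the Hessian. We prove that the mere existence of the lift suffices for acceleration. Nesterov's iteration, run on the original non-convex objective with a cap on the momentum and a new restart rule, finds an $\epsilon$-optimal global solution in $O(\epsilon^{-1/2}\log n)$ matrix-vector multiplications, in both the easy and the hard case. The proof does not use the quadratic structure. It covers every $L$-smooth function on a ball of radius $R$ that becomes convex when an unknown half-space containing a minimizer is lifted to the paraboloid. This lift is singular on the boundary of the half-space, and such functions can have saddle points and non-global local minimizers. From a point at depth $u_0$ in the half-space, the method needs $O(\sqrt{LR^2/\epsilon}\,(1+\log(R/u_0)))$ gradients, which is optimal among deterministic methods, including the logarithm. For trust region and cubic subproblems with additional convex constraints, the method returns feasible $\epsilon$-optimal solutions at the same rate under a standard tightness condition, with no assumption on eigen-gaps.
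\end{abstract}

\section{Introduction}
The cubic regularization method \cite{NP,CGT} minimizes a smooth non-convex function by solving a sequence of subproblems
\begin{equation}\label{CRS}\tag{CRS}
\min_{x\in\R^n}\ f(x):=\frac12x^TAx+b^Tx+\frac{\rho}{3}\|x\|^3 ,
\end{equation}
where $\rho>0$ and $A$ is symmetric, with a minimum eigenvalue $\lambda_1$ that may be negative. Replacing the cubic term by a constraint $\|x\|\le R$ gives the trust region subproblem (TRS). Both problems can have many saddle points and a local minimizer that is not global.

Carmon and Duchi \cite{CD} showed that gradient descent solves \eqref{CRS} to accuracy $\epsilon$ in $\tilde O(\epsilon^{-1})$ matrix-vector multiplications, and that a randomized Krylov subspace method needs only $O(\epsilon^{-1/2}\log n)$. The other known routes to the exponent $1/2$ pass through eigenvalue computations \cite{HK,HKK,WX,JYZ}. In particular, Jiang, Yue and Zhou \cite{JYZ} proved that, for $\lambda_1<0$, problem \eqref{CRS} is equivalent to the convex problem
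\begin{equation}\label{CP}\tag{CP}
\min_{\|x\|^2\le y}\ \frac12x^T(A-\lambda_1I)x+b^Tx+\frac{\rho}{3}y^{3/2}+\frac{\lambda_1}{2}y .
\end{equation}
They approximate an eigenpair by the Lanczos method, apply the accelerated projected gradient method \cite{N83} to a surrogate of \eqref{CP}, and round the result along the approximate eigenvector. In their hard-case experiments, the eigenpair takes more than two thirds of the time. Much less is known about momentum applied to $f$ itself. Wang and Abernethy \cite{WA} showed that, in the easy case, heavy ball momentum improves the bound on the time needed to enter a benign region, by a factor of less than two.

Whether the spectral step can be avoided also matters for another reason. Lifts such as \eqref{CP} remain exact for many problems with non-quadratic terms or with extra constraints. Krylov methods do not apply to these problems, and the rounding direction is then a particular vector that an approximate eigenvector cannot replace. The usual model of hidden convexity \cite{FHH} does not cover them either. It assumes a change of variables with a Lipschitz inverse, and this excludes non-optimal stationary points, as does quasar-convexity \cite{HSS}. The paraboloid lift is singular on a hyperplane, and a random starting point lies within about $R/\sqrt n$ of that hyperplane.

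In this paper, we show that a momentum method attains the optimal rate without constructing the lift. We consider
\begin{equation}\label{P}\tag{P}
F^*=\min_{x\in X}F(x),\qquad X=\{x\in C:\|x\|\le R\},
\end{equation}
where $C$ is closed and convex and $0\in C$. The main case is $C=\R^n$. Our structural assumption is that, for some \emph{unknown} unit vector $v$, the restriction of $F$ to the half-space $v^Tx\ge0$ is a convex function of $(x-vv^Tx,\|x\|^2)$. The results are as follows.
\begin{enumerate}
\item From any feasible $x^{(0)}$ with $v^Tx^{(0)}>0$, a deterministic method solves \eqref{P} to accuracy $\epsilon$ in
\[
O\Big(\sqrt{LR^2/\epsilon}\,\big(1+\log(R/v^Tx^{(0)})\big)\Big)
\]
iterations (Theorem~\ref{thm:main}). It needs only the smoothness constant $L$. No deterministic first-order method has a better order (Theorem~\ref{thm:lower}).
\item Two runs from opposite random points solve \eqref{CRS} and TRS in $O(\epsilon^{-1/2}\log(n/\delta))$ multiplications with probability $1-\delta$. This matches the Krylov method. To our knowledge, it is the first global accelerated rate for a momentum method applied directly to these problems.
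\item The same bound holds with convex constraints, under the tightness condition of Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HKK}, and the output is feasible (Theorem~\ref{thm:constrained}). We know of no earlier gap-free bound of this order for finding such a point.
\end{enumerate}

The proof combines two ideas. First, a gradient step decreases the potential $\|x-x^*\|^2/v^Tx$, because negative curvature inflates its numerator by no more than it inflates its denominator. Second, under momentum, the relative decrease of this potential obeys a Riccati-type inequality until the optimality gap has dropped by a fixed fraction. After that time the iterates may leave the half-space. We therefore restart from an \emph{early} iterate, which the later function values certify to be safe.

We remark that several ingredients have precedents. The invariance of the half-space under gradient descent is central to \cite{CD}, and the use of two starting points for TRS goes back to \cite{BV}. Energy functions for non-convex momentum methods appear in \cite{JNJ}, curvature-dependent limits on the momentum in \cite{WCP}, and restarts in \cite{OC}. The cancellation of the curvature is a discrete form of Sturm's comparison argument. Geometrically, the lift takes the half-space model of hyperbolic space to a projective model. Such maps were used for acceleration in \cite{MR}, where the geometry is known to the algorithm.

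Section 2 describes the problem class. Section 3 presents the method, its analysis and the lower bound. Section 4 treats the cubic and trust region subproblems, and Section 5 concludes. Appendix~\ref{app} proves linear convergence under quadratic growth.

\section{Convexity on the paraboloid}
Let $F:\R^n\to\R$ be continuously differentiable and let $v$ be a unit vector. Write $H=\{x:v^Tx>0\}$, let $\bar H$ be its closure, and put $P=I-vv^T$. The map $x\mapsto(Px,\|x\|^2)$ is a homeomorphism from $\bar H$ onto the paraboloid
\[
S=\{(s,y)\in v^\perp\times\R:\|s\|^2\le y\},
\]
and a diffeomorphism from $H$ onto the interior of $S$. Hence there is a unique function $\Phi$ on $S$ with $F(x)=\Phi(Px,\|x\|^2)$ for $x\in\bar H$. We call $F$ \emph{lift-convex along $v$} if $\Phi$ is convex.

We call $\sigma:H\to\R$ a \emph{modulus} of $F$ if, for all $z\in H$ and $p\in\bar H$,
\begin{equation}\label{eq:mod}
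F(p)\ge F(z)+\nabla F(z)^T(p-z)+\frac{\sigma(z)}2\|p-z\|^2
\quad\text{and}\quad v^T\nabla F(z)\le\sigma(z)\,v^Tz .
\end{equation}
A modulus may take either sign.

\begin{thm}\label{thm:char}
The function $F$ is lift-convex along $v$ if and only if it has a modulus.
\end{thm}
\begin{proof}
For $z\in H$, the chain rule gives $\nabla F(z)=\nabla_s\Phi+2(\partial_y\Phi)z$ with $\nabla_s\Phi\in v^\perp$. Hence $2\partial_y\Phi=\sigma_0(z):=v^T\nabla F(z)/v^Tz$. Since $\|p\|^2-\|z\|^2=2z^T(p-z)+\|p-z\|^2$, the gradient inequality for $\Phi$ between the images of $z$ and $p$ is exactly the first inequality of \eqref{eq:mod} with $\sigma=\sigma_0$. As $\Phi$ is continuous on $S$, it is convex if and only if $\sigma_0$ is a modulus. Finally, any modulus satisfies $\sigma\ge\sigma_0$, so if one exists then $\sigma_0$ is one.
\end{proof}

The next theorem gives two families of examples. Recall that $v$ is a recession direction of $C$ if $C+tv\subseteq C$ for all $t\ge0$.

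\begin{thm}\label{thm:examples}
Suppose that $F$ has one of the following forms.
\begin{enumerate}
\item[(i)] $F(x)=G(x)+\psi(\|x\|^2)$, where $G$ and $\psi$ are convex and continuously differentiable, and $v^T\nabla G\le0$ everywhere.
\item[(ii)] $F(x)=\varphi(\|x-a_1\|^2,\dots,\|x-a_l\|^2)$, where $\varphi$ is convex and every $a_i$ is orthogonal to $v$.
\end{enumerate}
Then $F$ is lift-convex along $v$, and in case (i) the function $2\psi'(\|z\|^2)$ is a modulus. If $v$ is a recession direction of $C$, then \eqref{P} has an optimal solution in $\bar H$.
\end{thm}
\begin{proof}
In case (i), adding the gradient inequalities of $G$ and $\psi$ gives the first part of \eqref{eq:mod}, and $v^T\nabla G\le0$ gives the second. In case (ii), each $\|x-a_i\|^2$ is affine in $(Px,\|x\|^2)$. If $x\in X$ and $v^Tx<0$, then $x-2(v^Tx)v$ lies in $X\cap\bar H$, and in both cases its value is at most $F(x)$.
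\end{proof}

The objective of \eqref{CRS} is of type (i). Take a unit eigenvector $v$ for $\lambda_1$ with $b^Tv\le0$, and put
\begin{equation}\label{eq:split}
G(x)=\tfrac12x^T(A-\lambda_1I)x+b^Tx,\qquad \psi(y)=\tfrac{\lambda_1}{2}y+\tfrac\rho3y^{3/2}.
\end{equation}
This is the splitting in \eqref{CP}, and it gives the modulus $\lambda_1+\rho\|z\|$. Type (i) also contains every smooth convex function of $n-1$ variables. Type (ii) contains squared-range localization objectives. We work under the following assumption.

\begin{asm}\label{asm}
There are $L>0$ and a unit vector $v$ such that:
\begin{enumerate}
\item[(a)] $\nabla F$ is $L$-Lipschitz continuous on $\{\|x\|\le3R\}$, and $\|\nabla F(0)\|\le LR$;
\item[(b)] $F$ is lift-convex along $v$ with a modulus $\sigma$, and \eqref{P} has an optimal solution $x^*\in\bar H$;
\item[(c)] either $C=\R^n$, or $v$ is a recession direction of $C$ and $\sigma$ is $(L/R)$-Lipschitz continuous.
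\end{enumerate}
\end{asm}

\section{Complexity of reaching an $\epsilon$-optimal solution of \eqref{P}}

\subsection{A Restarted Momentum Method}
The ball constraint is strictly feasible at $0\in C$. Therefore the projection $x^+=\Pi_X(g)$ satisfies
\begin{equation}\label{eq:proj}
g=mx^++\nu,\qquad \nu\in N_C(x^+),\qquad m\ge1,\qquad (m-1)(\|x^+\|-R)=0
\end{equation}
for some $m$ and $\nu$, where $N_C$ is the normal cone. We call any such $m$ a \emph{scale} of the projection and assume that the projection routine returns one. If $C=\R^n$, then $m=\max\{1,\|g\|/R\}$ and $x^+=g/m$.

Algorithm~\ref{alg} describes one stage. It is Nesterov's iteration with momentum coefficient one, reduced when necessary so that the kinetic energy does not exceed the decrease achieved so far. Lemma~\ref{lem:energy} shows that $\Delta_k\ge0$, so $\beta_k$ is well defined.

\begin{algorithm}[ht]
\caption{$\mathrm{Stage}(x_0,N)$}\label{alg}
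\begin{algorithmic}[1]
\Require $x_0\in X$, an integer $N\ge1$, and $\eta=1/(4L)$
\State set $z_0=x_0$ and $\Delta_0=0$
\For{$k=1,\dots,N$}
\State compute $x_k=\Pi_X(z_{k-1}-\eta\nabla F(z_{k-1}))$ and its scale $m_k$
\State set $d_k=x_k-x_{k-1}$ and $\Delta_k=F(x_0)-F(x_k)$
\State let $\beta_k$ be the largest number in $[0,1]$ with $m_k\beta_k^2\|d_k\|^2\le2\eta\Delta_k$
\State set $z_k=x_k+\beta_kd_k$
\EndFor
\State \Return $x_k$ for the first $k\ge0$ with $\Delta_k\ge\frac1{100}\max_{j\le N}\Delta_j$
\end{algorithmic}
\end{algorithm}

The full method is
\begin{equation}\label{eq:outer}
x^{(j+1)}=\mathrm{Stage}(x^{(j)},N_j),\qquad N_j=\lceil q^{-j/6}\rceil,\qquad q=1-10^{-4},\qquad j=0,1,\dots
\end{equation}
It does not use $v$, $\sigma$, $F^*$ or $\epsilon$. By an iteration we mean one pass through Lines 3--6, which costs one gradient, one function value and one projection. If each stage is run twice, first to find $\max_j\Delta_j$, only a constant number of vectors has to be stored.

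\subsection{Analysis of One Stage}
Define the potential
\[
h(x)=\frac{\|x-x^*\|^2}{v^Tx},\qquad x\in H,
\]
and write $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. This subsection proves the following result.

\begin{thm}\label{thm:stage}
Let Assumption~\ref{asm} hold. Let $x_0\in X\cap H$, $V=F(x_0)-F^*>0$ and $\hat x=\mathrm{Stage}(x_0,N)$.
\begin{enumerate}
\item[(i)] We have $F(\hat x)\le F(x_0)$. Either $\hat x$ is optimal, or $\hat x\in H$ and $h(\hat x)\le h(x_0)$.
\item[(ii)] Suppose that $\|x-x^*\|\le D$ and $v^Tx\le U$ for all $x\in X\cap H$ with $F(x)\le F(x_0)$. Then $F(\hat x)-F^*\le qV$ provided that
\begin{equation}\label{eq:N}
N\ge162\sqrt{\frac{LD^2}{V}}\left(1+\log_+\frac{U\,h(x_0)}{D^2}\right).
\end{equation}
\end{enumerate}
\end{thm}

The assumption, the algorithm and the theorem are invariant under rescaling of lengths and of function values. We divide lengths by $\sqrt{\eta V}$ and values by $V$. For the rest of this subsection we may thus assume that
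\[
\eta=1,\qquad L=\tfrac14,\qquad V=1 .
\]
We also let the loop run for all $k\ge1$.

\subsubsection{The Potential and the Energy}
The first two lemmas do not use $V=1$ or $x_0\in H$. For $z\in H$, put $c(z)=\min\{\frac54,1-\sigma(z)\}$.

\begin{lem}\label{lem:step}
Let $\|z\|\le3R$, and let $x^+=\Pi_X(z-\nabla F(z))$ have scale $m$. Then $m\le4$, and for all $p\in X$,
\begin{equation}\label{eq:step}
F(x^+)+\frac m2\|x^+-p\|^2+\frac38\|x^+-z\|^2\le F(p)+\frac c2\|z-p\|^2
\end{equation}
with $c=\frac54$. If $z\in H$, then \eqref{eq:step} also holds with $c=c(z)$ for $p\in X\cap\bar H$, and
\begin{equation}\label{eq:u}
m\,v^Tx^+\ge c(z)\,v^Tz .
\end{equation}
If in addition $F(x^+)>F^*$, then $c(z)>0$, $x^+\in H$ and
\begin{equation}\label{eq:h}
h(z)\ge h(x^+)\left(1+\frac{F(x^+)-F^*}{2\|x^+-x^*\|^2}\right).
\end{equation}
\end{lem}
\begin{proof}
Let $g=z-\nabla F(z)$. Assumption~\ref{asm}(a) gives $\|g\|\le4R$. In \eqref{eq:proj} we have $\nu^Tx^+\ge0$, because $0\in C$. So if $m>1$, then $mR^2\le g^Tx^+\le4R^2$. Thus $m\le4$.

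In each of the two cases for $c$, we have
\[
F(p)\ge F(z)+\nabla F(z)^T(p-z)+\tfrac{1-c}{2}\|p-z\|^2,
\]
by smoothness or by \eqref{eq:mod}. Also $F(x^+)\le F(z)+\nabla F(z)^T(x^+-z)+\frac18\|x^+-z\|^2$. Hence
\[
F(x^+)-F(p)\le\nabla F(z)^T(x^+-p)+\tfrac18\|x^+-z\|^2-\tfrac{1-c}2\|p-z\|^2 .
\]
Substitute $\nabla F(z)=(z-x^+)-(m-1)x^+-\nu$. Then \eqref{eq:step} follows from $\nu^T(x^+-p)\ge0$ and
\begin{align*}
2(z-x^+)^T(x^+-p)&=\|z-p\|^2-\|x^+-z\|^2-\|x^+-p\|^2,\\
2(m-1)(x^+)^T(x^+-p)&\ge(m-1)\|x^+-p\|^2 .
\end{align*}
The last inequality holds because $\|x^+\|=R\ge\|p\|$ when $m>1$.

Since $v$ is a recession direction of $C$, we have $v^T\nu\le0$. Therefore $m\,v^Tx^+\ge v^Tg\ge(1-\sigma(z))v^Tz$, which gives \eqref{eq:u}. Finally, \eqref{eq:step} with $p=x^*$ and \eqref{eq:u} yield
\[
2(F(x^+)-F^*)+m\|x^+-x^*\|^2\le c(z)\,(v^Tz)\,h(z)\le m\,(v^Tx^+)\,h(z).
\]
If $F(x^+)>F^*$, the left side is positive, so $c(z)>0$ and $v^Tx^+>0$. Dividing by $m\,v^Tx^+$ and using $m\le4$ gives \eqref{eq:h}.
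\end{proof}

Inequality \eqref{eq:h} no longer involves the curvature $\sigma$. The next lemma shows that the cap never removes much momentum.

\begin{lem}\label{lem:energy}
We have $\beta_1=1$. For all $k\ge1$, we have $\Delta_k\ge\frac14\|d_k\|^2$ and $\beta_k\ge\frac12$. If $k\ge2$ and $x_{k-1},z_{k-1}\in H$, then
\begin{equation}\label{eq:beta}
1-\beta_k\le2\,(c(z_{k-1})-m_{k-1})_+ .
\end{equation}
\end{lem}
\begin{proof}
Every $z_k$ has norm at most $3R$, so Lemma~\ref{lem:step} applies to every step. Taking $z=p=x_0$ in \eqref{eq:step} gives $\Delta_1\ge\frac{m_1}2\|d_1\|^2$, which settles $k=1$.

For $k\ge2$ we use induction. Put $e=z_{k-1}-x_{k-1}$, so that $\Delta_{k-1}\ge\frac{m_{k-1}}2\|e\|^2$. Apply \eqref{eq:step} with $z=z_{k-1}$, $p=x_{k-1}$ and any $c$ allowed by Lemma~\ref{lem:step}. With $\pi=(c-m_{k-1})_+\le\frac14$, we obtain
\[
\Delta_k\ge\frac{m_k}2\|d_k\|^2+\frac38\|d_k-e\|^2-\frac\pi2\|e\|^2\ge\frac{m_k}{2}(1-2\pi)\|d_k\|^2 ,
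\]
where we used $\|e\|^2\le2\|d_k\|^2+2\|d_k-e\|^2$ and $m_k\ge1$. Hence $\Delta_k\ge\frac14\|d_k\|^2$ and $\beta_k\ge\beta_k^2\ge1-2\pi\ge\frac12$. The choice $c=c(z_{k-1})$ gives \eqref{eq:beta}.
\end{proof}

\subsubsection{Invariance of the Half-Space}
Let $T\in\{1,2,\dots,\infty\}$ be the first index with $\Delta_T\ge\frac1{100}$, and put $w_k=\|x_k-x^*\|$. For $1\le k<T$, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:small}
F(x_k)-F^*>0.99,\qquad\|d_k\|\le\tfrac15,\qquad\|x_k-z_{k-1}\|\le\tfrac25 .
\end{equation}
For these $k$, inequality \eqref{eq:step} with $p=x^*$ and $c=\frac54$ shows that
\[
0.99+\tfrac12w_k^2\le\tfrac58\|z_{k-1}-x^*\|^2\le\tfrac58\left(w_k+\tfrac25\right)^2 .
\]
This is impossible if $w_k\le1$. For $k=1$, the first inequality also gives $w_0\ge1$. Hence
\begin{equation}\label{eq:w}
w_{k-1}\ge1,\qquad w_k\ge1,\qquad|w_k-w_{k-1}|\le\tfrac15\qquad(1\le k<T).
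\end{equation}
In particular, $w_k$ and $w_{k-1}$ differ by a factor of at most $\frac65$.

\begin{lem}\label{lem:inv}
For $0\le k<T$, we have $x_k,z_k\in H$ and $h(z_k)\le h(x_k)$. Put $\mu_0=0$, $\beta_0=1$ and
\[
r_k=1-\frac{h(x_k)}{h(x_{k-1})},\qquad\mu_k=r_kw_{k-1}^2\qquad(1\le k<T).
\]
If $k+1<T$, then $0<r_{k+1}<1$ and
\begin{equation}\label{eq:ric}
r_{k+1}\ge\frac{a}{(w_k+\frac15)^2+a}\qquad\text{for all }\ 0\le a\le\beta_k\mu_k+\tfrac25 .
\end{equation}
\end{lem}
\begin{proof}
We prove by induction that $x_k,z_k\in H$ and
\begin{equation}\label{eq:ind}
h(x_k)\ge h(z_k)\left(1+\frac{(\beta_k\mu_k-0.08)_+}{(w_k+\frac15)^2}\right).
\end{equation}
This is clear for $k=0$. Suppose that it holds for $k$, and that $j=k+1<T$. By \eqref{eq:h} and \eqref{eq:small}, we have $x_j\in H$ and $h(z_k)\ge h(x_j)\big(1+0.495/(w_k+\frac15)^2\big)$. Together with \eqref{eq:ind}, this gives
\[
\frac1{1-r_j}=\frac{h(x_k)}{h(x_j)}\ge1+\frac{\beta_k\mu_k+\frac25}{(w_k+\frac15)^2},
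\]
which proves \eqref{eq:ric} and $0<r_j<1$. Taking $a=\frac25$ and using $w_k\ge1$, we get $\mu_j\ge0.4/1.84>\frac15$. Thus $\beta_j\mu_j>0.1$.

Since $z_j=(1+\beta_j)x_j-\beta_jx_k$, we have the identities
\begin{align*}
\|z_j-x^*\|^2&=(1+\beta_j)w_j^2-\beta_jw_k^2+\beta_j(1+\beta_j)\|d_j\|^2,\\
h(x_j)\,v^Tz_j&=(1+\beta_j)w_j^2-\beta_j(1-r_j)w_k^2 .
\end{align*}
Subtracting them and using $\|d_j\|\le\frac15$, we find
\[
h(x_j)\,v^Tz_j\ge\|z_j-x^*\|^2+\beta_j\mu_j-0.08>0 .
\]
So $z_j\in H$. Dividing by $v^Tz_j$ and using $0<\|z_j-x^*\|\le w_j+\frac15$ gives \eqref{eq:ind} for $j$.
\end{proof}

\subsubsection{Accelerated Decrease of the Potential}
Inequality \eqref{eq:h} guarantees a relative decrease of $h$ of order $w_k^{-2}$ per step. We now show that momentum raises this to order $w_k^{-1}$. The first step is to bound the damping caused by the cap in terms of the decrease of $h$ itself.

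\begin{lem}\label{lem:damp}
For $1\le k<T$, we have $1-\beta_k\le5/w_k+13r_k$.
\end{lem}
\begin{proof}
For $1\le j<T$, write $c_j=c(z_{j-1})\in(0,\frac54]$. By Lemma~\ref{lem:inv} and \eqref{eq:small},
\[
\frac{v^Tz_{j-1}}{v^Tx_j}=\frac{\|z_{j-1}-x^*\|^2}{w_j^2}\cdot\frac{h(x_j)}{h(z_{j-1})}
\ge\Big(1-\frac2{5w_j}\Big)^2(1-r_j)\ge1-\frac4{5w_j}-r_j .
\]
Thus \eqref{eq:u} implies
\begin{equation}\label{eq:cm}
c_j-m_j\le\frac1{w_j}+\frac54r_j .
\end{equation}
As $\beta_1=1$, we may assume $k\ge2$. Note that $\|z_{k-1}-z_{k-2}\|\le\frac35$ and $1/R\le2/w_k$.

Suppose first that $C=\R^n$. The scale is then $\max\{1,\|z-\nabla F(z)\|/R\}$, which is $\frac5{4R}$-Lipschitz continuous in $z$. Hence $m_k-m_{k-1}\le3/(2w_k)$, and \eqref{eq:cm} with $j=k$ gives
\[
c_k-m_{k-1}\le\frac5{2w_k}+\frac54r_k .
\]

Otherwise, $c(\cdot)$ is $\frac1{4R}$-Lipschitz continuous, so $c_k-c_{k-1}\le3/(10w_k)$. By \eqref{eq:w}, we have $(w_{k-1}+\frac15)^2\le2w_{k-2}^2$. Applying \eqref{eq:ric} to $r_k$ with $a=\frac12r_{k-1}w_{k-2}^2$ therefore gives $r_k\ge r_{k-1}/(4+r_{k-1})\ge r_{k-1}/5$. Now \eqref{eq:cm} with $j=k-1$ yields
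\[
c_k-m_{k-1}\le\frac3{10w_k}+\frac6{5w_k}+\frac{25}4r_k .
\]
In both cases the claim follows from \eqref{eq:beta}.
\end{proof}

\begin{lem}\label{lem:growth}
For $1\le k<T$, we have $\mu_k\ge\frac1{40}\min\{k,w_{k-1}\}$.
\end{lem}
\begin{proof}
Let $\alpha=\frac1{40}$. The claim holds for $k=1$ because $\mu_1>\frac15$. Suppose that $\mu_k\ge t:=\alpha\min\{k,w_{k-1}\}$ and $k+1<T$.

We first show that $\beta_k\mu_k\ge t-7\alpha$. If $\mu_k\ge2t$, this follows from $\beta_k\ge\frac12$. Otherwise $r_k\le2\alpha/w_{k-1}$, and Lemma~\ref{lem:damp} gives
\[
1-\beta_k\le(6+26\alpha)/w_{k-1}\le7/w_{k-1}.
\]
Then $\beta_k\mu_k\ge\beta_kt\ge t-7\alpha$ as well.

Since $\frac25=16\alpha$, we may take $a=t+9\alpha$ in \eqref{eq:ric}. By \eqref{eq:w}, we have $a\le10.2\,\alpha w_k$, and so $(w_k+\frac15)^2+a\le w_k^2+0.7w_k$. Therefore
\[
\mu_{k+1}\ge\frac{a}{1+0.7/w_k}\ge a-\frac{0.7a}{w_k}\ge t+9\alpha-7.14\alpha\ge t+\alpha\ge\alpha\min\{k+1,w_k\}.\qedhere
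\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
(i) All iterates $x_k$ are feasible, so $0\le\Delta_k\le1$. The returned index is therefore at most $T$. If it is less than $T$, the claim follows from Lemma~\ref{lem:inv}. If it equals $T$, it follows from Lemma~\ref{lem:inv} and from Lemma~\ref{lem:step} applied at $z_{T-1}$.

(ii) It suffices to show that $T\le N$, since the returned point then has $\Delta_k\ge10^{-4}$. We may assume $T\ge2$, so that $D\ge1$. Put $\ell=\log_+(Uh(x_0)/D^2)$. For $D\le k<T$, we have $w_{k-1}\le D\le k$, and Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:rate}
h(x_k)\le\Big(1-\frac1{40w_{k-1}}\Big)h(x_{k-1}).
\end{equation}
Let $k_1=\lceil D\rceil+\lceil40D\ell\rceil$ and $\omega_k=\sqrt{Uh(x_k)}$. Then $\omega_k\ge w_k\ge1$ for $k<T$. If $k_1<T$, then \eqref{eq:rate} and $w_{k-1}\le D$ give $\omega_{k_1}\le D$. For $k_1<k<T$, inequality \eqref{eq:rate} and $w_{k-1}\le\omega_{k-1}$ give $\omega_k\le\omega_{k-1}-\frac1{80}$. Hence, whether or not $k_1<T$,
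\[
T\le k_1+1+80(D-1)\le81D(1+\ell).
\]
Undoing the normalization replaces the factor $D$ by $2\sqrt{LD^2/V}$. So $T\le N$ by \eqref{eq:N}.
\end{proof}

\subsection{Convergence Rate of the Restarted Method}
Let $x^{(0)}\in X\cap H$ and $V_j=F(x^{(j)})-F^*$. The gaps $V_j$ are non-increasing. By Theorem~\ref{thm:stage}(i), we have $x^{(j)}\in H$ and $h(x^{(j)})\le h(x^{(0)})$ as long as $V_j>0$. From now on, $O(\cdot)$ hides only absolute constants in all formal statements.

\begin{lem}\label{lem:sched}
Let $\epsilon>0$ and $\bar N\ge\max\{1,(V_0/\epsilon)^{1/6}\}$. Suppose that, whenever $V_j\ge\epsilon$, the right side of \eqref{eq:N} at $x_0=x^{(j)}$ is at most $\bar N(\epsilon/V_j)^{1/6}$ for some admissible $D$ and $U$. Then method \eqref{eq:outer} reaches $V_j\le\epsilon$ within $O(\bar N)$ iterations.
\end{lem}
\begin{proof}
Let $J\ge0$ be the least integer with $q^{-J/6}\ge\bar N$. We show that $V_j\le\epsilon q^{j-J-1}$ for $0\le j\le J+1$. For $j=0$ this follows from $V_0\le\epsilon\bar N^6$. Assume it for some $j\le J$. If $V_j<\epsilon q^{j-J}$, the next bound follows from $V_{j+1}\le V_j$. Otherwise $V_j\ge\epsilon$ and $\bar N(\epsilon/V_j)^{1/6}\le q^{-j/6}\le N_j$, so $V_{j+1}\le qV_j$ by Theorem~\ref{thm:stage}(ii). Hence $V_{J+1}\le\epsilon$, and $\sum_{j\le J}N_j=O(q^{-J/6})=O(\bar N)$.
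\end{proof}

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold, $x^{(0)}\in X\cap H$ and $\Lambda=1+\log(R/v^Tx^{(0)})$. For every $\epsilon\in(0,LR^2]$, method \eqref{eq:outer} finds $x\in X$ with $F(x)-F^*\le\epsilon$ within
\[
O\left(\Lambda\sqrt{LR^2/\epsilon}\right)
\]
iterations.
\end{thm}
\begin{proof}
Take $D=2R$, $U=R$ and $\bar N=324\Lambda\sqrt{LR^2/\epsilon}$. Since $h(x^{(j)})\le4R^2/v^Tx^{(0)}$, the right side of \eqref{eq:N} is at most $\bar N(\epsilon/V_j)^{1/2}$. This is at most $\bar N(\epsilon/V_j)^{1/6}$ when $V_j\ge\epsilon$. Also $\|\nabla F\|\le2LR$ on $X$, so $V_0\le4LR^2\le\epsilon\bar N^6$. Lemma~\ref{lem:sched} completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}
The logarithm in Theorem~\ref{thm:main} has to multiply the square root, already for TRS. Bounds of this kind for the quadratic subproblems appear in \cite{CD}. We give a short proof in our parameters, using the resisting oracle of Nemirovski and Yudin \cite{NY}.

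\begin{thm}\label{thm:lower}
Let $\Lambda\ge3$ and $0<\epsilon\le LR^2/9$, and let $K\ge0$ be an integer with $K+1\le\frac13(\Lambda-2)\sqrt{LR^2/\epsilon}$. For all large $n$, there is $x^{(0)}\in\R^n$ of norm $R$ with the following property. For every deterministic method that makes $K$ evaluations of $(F,\nabla F)$, some instance of \eqref{P} with $C=\R^n$ satisfies Assumption~\ref{asm} and $v^Tx^{(0)}\ge Re^{1-\Lambda}$, while the output $x$ has $F(x)-F^*>\epsilon$.
\end{thm}
\begin{proof}
Put $\tau=3\sqrt{\epsilon/(LR^2)}\le1$, $M=\lceil1/\tau\rceil$ and $l=M+K+1$, and let $n\ge l+K+1$. Let $B$ be the $l\times l$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2-e^{-\tau},2,\dots,2,2-e^{\tau})$. Then $\|B\|_2\le4$. The vector $\zeta=(e^{\tau i})_{i\le l}$ is a positive eigenvector, so its eigenvalue $2-2\cosh\tau\le-\tau^2$ is the smallest one, by the Perron--Frobenius theorem. The leading block of $B$ of order $l-1$ is diagonally dominant and hence positive semidefinite.

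Take $F(x)=\frac L8x^TQBQ^Tx$, where $Q$ has orthonormal columns $Q_1,\dots,Q_l$. By Theorem~\ref{thm:examples}, Assumption~\ref{asm} holds with $v=Q\zeta/\|\zeta\|$. Moreover $F^*\le-LR^2\tau^2/8<-\epsilon$. Fix $Q_1,\dots,Q_M$ in advance, and let $x^{(0)}$ be the positive multiple of $\sum_{i\le M}\zeta_iQ_i$ of norm $R$. Then
\[
\Big(\frac{v^Tx^{(0)}}R\Big)^2=\frac{e^{2\tau M}-1}{e^{2\tau l}-1}\ge(1-e^{-2})e^{-2\tau(K+1)}\ge e^{2-2\Lambda}.
\]

Let $p_1,\dots,p_K$ be the queries and $p_{K+1}$ the output. After seeing $p_i$, choose $Q_{M+i}$ orthogonal to $p_1,\dots,p_i$ and to the earlier columns. As $B$ is tridiagonal, the answer at $p_i$ depends only on $Q_1,\dots,Q_{M+i}$, so this procedure is consistent. The last entry of $Q^Tp_{K+1}$ is zero, and hence $F(p_{K+1})\ge0$.
\end{proof}

\section{Cubic regularization and trust region subproblems}

\subsection{Subproblems with convex constraints}
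Consider \eqref{P} with $F=f$, where now $\rho\ge0$. For $C=\R^n$, this is TRS if $\rho=0$, and it is \eqref{CRS} if $\rho>0$ and $R$ is large enough. Each iteration needs one multiplication by $A$, because $Az_k$ is a combination of $Ax_k$ and $Ax_{k-1}$.

\begin{thm}\label{thm:constrained}
Suppose that some unit eigenvector $v$ for $\lambda_1$ satisfies $b^Tv\le0$ and is a recession direction of $C$. (This always holds if $C=\R^n$.) Let $L\ge\max\{\|A\|_2+6\rho R,\|b\|/R\}$, $\epsilon\in(0,LR^2]$ and $\delta\in(0,\frac12]$. Draw $\xi$ uniformly from the unit sphere, and run method \eqref{eq:outer} from $\Pi_C(R\xi)$ and from $\Pi_C(-R\xi)$. With probability at least $1-\delta$, the better run finds $x\in X$ with $f(x)-F^*\le\epsilon$ within
\[
O\left(\sqrt{LR^2/\epsilon}\,\log(n/\delta)\right)
\]
matrix-vector multiplications and projections.
\end{thm}
\begin{proof}
Assumption~\ref{asm}(a) holds because the Hessian of $\frac\rho3\|x\|^3$ has norm at most $2\rho\|x\|$. Parts (b) and (c) follow from Theorem~\ref{thm:examples} and \eqref{eq:split}, since the modulus is $\rho$-Lipschitz continuous and $\rho\le L/R$.

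Both starting points lie in $X$, because $0\in C$. For any $g$, we have $g-\Pi_C(g)\in N_C(\Pi_C(g))$, and so $v^T\Pi_C(g)\ge v^Tg$. By the standard small-ball estimate on the sphere, $|v^T\xi|\ge\delta/\sqrt n$ with probability at least $1-\delta$. One of the two runs then has $\Lambda\le1+\log(\sqrt n/\delta)$, and Theorem~\ref{thm:main} applies to it.
\end{proof}

\textbf{Remark:} The hypothesis on $v$ is the condition under which the convex relaxation of the conically constrained TRS is shown to be tight in \cite{HKK}. That proof rounds along $v$ itself. When $b=0$, $\rho=0$ and $\lambda_1<0$, for example, the origin solves the relaxation, so all the work lies in the rounding. If eigenvalues cluster near $\lambda_1$, a vector with a nearly minimal Rayleigh quotient can be far from every recession direction. Theorem~\ref{thm:constrained} needs no rounding.

The factor $\log n$ is also necessary for randomized methods. Indeed, TRS with $b=0$ is an extreme eigenvalue problem. Relative accuracy $\epsilon$ for that problem requires $\Omega(\epsilon^{-1/2}\log n)$ multiplications once $n$ exceeds a polynomial in $1/\epsilon$ \cite{SER}.

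\subsection{The unconstrained cubic subproblem}
For \eqref{CRS}, the radius $R$ is only an upper bound on the norm of the solution. The method adapts to the true norm. Take $v$ as in \eqref{eq:split}, let $x^*\in\bar H$ be a global minimizer, and put $R_*=\|x^*\|$. The optimality conditions \cite{NP,CGT} are $(A+\rho R_*I)x^*=-b$ and $A+\rho R_*I\succeq0$. They imply \cite[Eq.~(9)]{CD}
\begin{equation}\label{eq:gap}
f(x)-f(x^*)=\tfrac12(x-x^*)^T(A+\rho R_*I)(x-x^*)+\tfrac\rho6(\|x\|-R_*)^2(R_*+2\|x\|).
\end{equation}
They also show that $R_*\le\|A\|_2/\rho+\sqrt{\|b\|/\rho}$.

\begin{thm}\label{thm:crs}
Let $R\ge R_*$ and $L\ge\|A\|_2+6\rho R$. Suppose that $\|x^{(0)}\|\le R_*$, $v^Tx^{(0)}>0$ and $0<\epsilon\le\rho R_*^3$. Then method \eqref{eq:outer} finds an $\epsilon$-optimal solution of \eqref{CRS} within
\[
O\left(\sqrt{LR_*^2/\epsilon}\,\Big(1+\log\frac{R_*}{v^Tx^{(0)}}\Big)\right)
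\]
matrix-vector multiplications.
\end{thm}
\begin{proof}
The optimality conditions give $\|b\|\le LR_*$, so Assumption~\ref{asm} holds as before. By \eqref{eq:gap}, every point with gap at most $V_j$ has norm at most $R_*+(3V_j/\rho)^{1/3}$. For $V_j\ge\epsilon$, we may thus take $D=U=4R_*(V_j/\epsilon)^{1/3}$. Then $Uh(x^{(j)})/D^2\le R_*/v^Tx^{(0)}$. So the right side of \eqref{eq:N} is at most $\bar N(\epsilon/V_j)^{1/6}$, where
\[
\bar N=648\sqrt{LR_*^2/\epsilon}\,\big(1+\log(R_*/v^Tx^{(0)})\big)\ge1 .
\]
Since $\nabla f(x^*)=0$, we have $V_0\le2LR_*^2\le\epsilon\bar N^6$. Lemma~\ref{lem:sched} completes the proof.
\end{proof}

If $b^Tv\ne0$, the deterministic start $x^{(0)}=-b/L$ is admissible, and the logarithm becomes $\log(LR_*/|b^Tv|)$. In all cases, including the hard case, one can use the two starts $\pm r\xi$ with $r=\max\{\|b\|/L,(\epsilon/\rho)^{1/3}\}$. The logarithm is then at most $\log(\sqrt nR_*/(\delta r))$ with probability at least $1-\delta$.

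\section{Conclusion}
We have shown that the convex reformulation of Jiang, Yue and Zhou need not be computed in order to give acceleration. A restarted momentum method on the original variables attains the optimal rate for every smooth lift-convex problem on a ball, and the singularity of the lift costs exactly one logarithmic factor. This covers \eqref{CRS} and TRS in both the easy and the hard case, and it extends to constrained subproblems that satisfy the recession condition.

The constants in our analysis are large, and we make no claim about practical performance. The proof uses both the cap and the early restart point, so it does not decide whether Nesterov's method without these safeguards has the same rate. Lifts with several quadratic variables also remain open.

\appendix
\section{Linear convergence under quadratic growth}\label{app}
Theorem~\ref{thm:stage} holds for any stage lengths, and other choices of them exploit growth conditions.

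\begin{thm}
Let Assumption~\ref{asm} hold with $u^*=v^Tx^*>0$, and let $x^{(0)}\in X\cap H$. Suppose that $F(x)-F^*\ge\frac\gamma2\|x-x^*\|^2$ on $X\cap H$ for some $\gamma>0$. Then $V_{j+1}\le qV_j$ whenever
\[
N_j\ge N^*:=\left\lceil162\sqrt{2L/\gamma}\,\Big(1+\log\frac{24R^2}{u^*\,v^Tx^{(0)}}\Big)\right\rceil .
\]
\end{thm}
\begin{proof}
We may assume $V_j>0$. Take $D=\sqrt{2V_j/\gamma}$ and $U=u^*+D$. If $D\le u^*/2$, then $v^Tx^{(j)}\ge u^*/2$, and so $Uh(x^{(j)})/D^2\le3$. Otherwise $U\le3D$, and
\[
Uh(x^{(j)})/D^2\le6h(x^{(0)})/u^*\le24R^2/(u^*\,v^Tx^{(0)}).
\]
In both cases \eqref{eq:N} holds.
\end{proof}

Stages of constant length $N^*$ thus reach accuracy $\epsilon\le V_0/2$ in $O(J)$ iterations, where $J=N^*\log(V_0/\epsilon)$. If $N^*$ is unknown, let $N_j$ be the largest power of two dividing $j+1$. Any $2N^*$ consecutive stages then contain one of length at least $N^*$, and the first $i$ stages take at most $i(1+\log_2i)$ iterations. The total is $O(J\log(2+J))$.

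For \eqref{CRS} in the easy case, \eqref{eq:gap} gives $\gamma=\lambda_1+\rho R_*$. The growth condition also holds in the hard case if $u^*>0$ and the second eigenvalue satisfies $\lambda_2>\lambda_1$. To see this, let $x\in X\cap H$, $e=x-x^*$ and $t=|\,\|x\|-R_*|$. Then
\[
u^*|v^Te|\le|(v^Tx)^2-(u^*)^2|\le2R\,(t+\|Pe\|),
\]
so $\|e\|^2\le9(R/u^*)^2(t^2+\|Pe\|^2)$. By \eqref{eq:gap}, we may take
\[
\gamma=\frac{(u^*)^2}{9R^2}\min\Big\{\lambda_2-\lambda_1,\frac{\rho R_*}{3}\Big\}.
\]

\end{document}
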